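\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cS}{\mathcal{S}}

\title{Convergence and Non-convergence of Sinkhorn-type Algorithms\\ for Constrained Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic optimal transport with linear side constraints is commonly solved by adding a constraint step to the Sinkhorn algorithm. We show that on a continuous space this method can converge weakly to the wrong plan. Our example has uniform marginals on $[0,1]$, a $\{0,1\}$-valued cost, countably many bounded equality constraints and bounded optimal potentials. The iterates converge setwise to a feasible plan that costs at least $30\%$ more than the entropic optimum, and they do not converge in total variation. Hence Csisz\'ar's theorem on cyclic information projections does not extend from finite sets to general spaces, even for two linear families. On feasible $n\times n$ problems the method does converge. For uniform marginals, costs in $[0,1]$, equality constraints and a small fixed accuracy, we show that its worst-case number of sweeps is $n$ up to a logarithmic factor. One constraint suffices for the lower bound. Finally, we give a variant with clipped scaling steps. It converges on arbitrary spaces, under any convex constraints closed in total variation, whenever the entropic value is finite. On $n\times n$ problems with equality constraints and costs in $[0,1]$ it needs $O(\epsilon^{-3}\log n)$ sweeps.
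\end{abstract}

\section{Introduction}

Budgets, fairness requirements and martingale conditions all lead to optimal transport (OT) problems of the form
\begin{equation}\label{eq:lp}
\OPT=\inf\{\,C\cdot P:\ P\in\Pi(r,c),\ P\in\cS\,\}.
\end{equation}
Here $\Pi(r,c)$ is the set of plans with marginals $r$ and $c$, and $\cS$ is cut out by linear constraints. The usual approach adds an entropy term and enforces the constraints in turn \citep{benamou}. \citet{tang} turned this into a general Sinkhorn-type algorithm. It scales the rows, scales the columns, and then updates all multipliers of $\cS$ at once. They proved that a greedy variant reaches approximate stationarity, and they left open whether the iterates converge to the entropic optimum.

Without side constraints, stationarity is enough. The oscillation of the dual potentials is controlled by the cost, so a small marginal error certifies a nearly optimal plan. This is why $O(\log n)$ Sinkhorn sweeps suffice at fixed accuracy \citep{altschuler}. With side constraints the potentials have no such bound, and one has to ask:
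\begin{center}
\fbox{\parbox{0.86\textwidth}{\centering Does the Sinkhorn-type algorithm find the optimal cost regardless of the size of the space, as the Sinkhorn algorithm does?}}
\end{center}

The answer is no, and the obstruction comes from rows of small mass. The constraint step can almost empty such a row while it raises a multiplier by a large amount. The next row step refills the row at once. If the multiplier should later come down, the constraint step inflates the small row instead, and the multiplier barely moves. The small row thus acts as a ratchet. One ratchet delays the algorithm for a long time. Infinitely many ratchets, running at different speeds, keep it away from the optimum forever.

\subsection{Contributions}
\begin{itemize}
\item We construct a problem on $[0,1]^2$ with countably many bounded equality constraints on which the algorithm converges setwise to a suboptimal feasible plan (Theorem~\ref{thm:wrong}). This is the main result. It shows that alternating information projections onto two linear families can fail, even when every projection is a bounded exponential tilt and the dual optimum is attained.
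\item On $n\times n$ problems with uniform marginals and one equality constraint, the algorithm can need $\Omega(n)$ sweeps to reach accuracy $10^{-3}$ from the standard initialization, at every fixed regularization level (Theorem~\ref{thm:lower}).
\item On every feasible finite problem the algorithm converges. For costs in $[0,1]$, uniform marginals, equality constraints and fixed accuracy, $O(n\log n)$ sweeps suffice (Theorem~\ref{thm:upper}). This bound involves no Slater or Hoffman constant.
\item With clipped scaling steps, convergence holds on arbitrary spaces and for arbitrary closed convex constraints, provided the entropic value is finite. The averaged iterate satisfies a dimension-free bound (Theorem~\ref{thm:clip}).
\end{itemize}

\subsection{Related literature}

\paragraph{Cyclic information projections}
\citet{csiszar} proved that cyclic information projections onto linear families on a finite set converge to the projection onto their intersection. On general spaces, convergence has been proved under additional hypotheses. See \citet{dykstra} for a corrected iteration on convex sets and \citet{ruschendorf} for two marginal constraints. We know of no earlier counterexample in which all projections are bounded tilts. Only one of our two families is a marginal constraint, so our example says nothing about the classical proportional fitting procedure.

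\paragraph{Rates for Sinkhorn-type methods}
For unconstrained OT, see \citet{altschuler}, \citet{dvurechensky} and the recent results of \citet{he} and \citet{wang}. For finite problems with side constraints, \citet{langbridge} give convergent scaling algorithms, and \citet{peyre} proves sublinear rates in terms of a constant attached to the constraint system. \citet{hou} analyze a Bregman proximal method under the Slater condition. Our bounds do not depend on the conditioning of the constraints.

\paragraph{Projections in Hilbert space}
Cyclic projections onto closed subspaces converge in norm \citep{halperin}. Norm convergence can fail for two convex sets \citep{hundal}, and for three subspaces taken in a non-periodic order \citep{kopecka}. From these works we borrow the idea of turning one coordinate into the next through many short, almost lossless steps. What is new here is that entropy realizes such a rotation with two \emph{linear} families in \emph{cyclic} order, and that the weak limit is then wrong. The summation in our proof of Theorem~\ref{thm:upper} is a quantitative form of an argument of \citet{boyle}. Averaging the primal iterates, as in Theorem~\ref{thm:clip}, is standard for dual gradient methods \citep{nedic}.

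\section{Theoretical foundations}\label{sec:found}

\paragraph{Notations}
The marginals $r,c$ are probability measures on measurable spaces $X,Y$. The letters $P,Q$ denote probability measures on $X\times Y$, and $f\cdot P=\int f\,dP$. The marginals of $P$ are $r_P$ and $c_P$, and
\[
\err(P)=\|r_P-r\|_1+\|c_P-c\|_1 .
\]
For a pair of potentials $z=(x,y)$ we write $x\oplus y$ for their sum on $X\times Y$, and $\|z\|^2=\int x^2dr+\int y^2dc$. A sequence $P_k$ converges \emph{setwise} to $P$ if $f\cdot P_k\to f\cdot P$ for every bounded measurable $f$.

\paragraph{Entropic formulation}
For $\eta>0$, let $R$ be the probability measure proportional to $e^{-\eta C}\,r\otimes c$. Define
\begin{equation}\label{eq:F}
F(P)=\KL{P}{R}+\Phi(P),\qquad F^\star=\inf_{P\in\Pi(r,c)}F(P).
\end{equation}
The functional $\Phi$ takes values in $[0,\infty]$, and is convex and lower semicontinuous in total variation. We always assume $F^\star<\infty$. For equality constraints $D_m\cdot P=0$ with bounded $D_m$, we take $\Phi=0$ on $\cS$ and $\Phi=\infty$ elsewhere. If $\cS$ also has $K$ inequalities $s_m:=D_m\cdot P\ge0$, we take $\Phi=\sum_{m\le K}(1+s_m\log s_m)$ on $\cS$. On $\Pi(r,c)$, this makes $F/\eta$ the objective of \citet{tang} up to an additive constant.

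\paragraph{Finite problems}
A \emph{finite problem} is a feasible instance of \eqref{eq:lp} with $|X|,|Y|\le n$, where $n\ge2$, with positive marginals and with $0\le C\le1$. It has $K$ inequality constraints, normalized so that $\|D_m\|_\infty\le1$, and any number of equality constraints. We write $\rho$ for the smallest entry of $r$ and $c$. We call $P$ an \emph{$\epsilon$-solution} if
\[
P\in\cS,\qquad \err(P)\le\epsilon,\qquad C\cdot P\le\OPT+\epsilon .
\]
Lemma~7 of \citet{altschuler} rounds such a $P$ to a member of $\Pi(r,c)$ within $\ell_1$ distance $2\epsilon$. We have $0\le\Phi\le K$ on $\cS$. Also $\KL{P}{r\otimes c}$ is nonnegative, and it is at most $\log n$ on $\Pi(r,c)$. Therefore, for every $P$,
\begin{equation}\label{eq:convert}
F^\star\le\eta+\log n+K,\qquad
C\cdot P\le\OPT+\frac{F(P)-F^\star+\log n+K}{\eta}.
\end{equation}

\paragraph{Variational formulation}
We eliminate the multipliers of the side constraints. For bounded $z=(x,y)$, put
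\[
g(z)=\inf_P\Big\{F(P)-\int x\,d(r_P-r)-\int y\,d(c_P-c)\Big\}.
\]
The following facts are standard. Appendix~\ref{app:prop} proves them for completeness.

\begin{proposition}\label{prop:basic}
The infima defining $F^\star$ and $g(z)$ are attained at unique points $P^\star$ and $P_z$. For bounded $z$ and $z'=(x',y')$,
\begin{align}
F^\star-g(z)&\ge\KL{P^\star}{P_z},\label{eq:gap}\\
g(z+z')-g(z)&\ge\int x'\,dr+\int y'\,dc-\log\int e^{x'\oplus y'}dP_z.\label{eq:gain}
\end{align}
If $\err(Q_k)\to0$, then $\liminf_kF(Q_k)\ge F^\star$.
\end{proposition}

\section{The algorithms}

Algorithm~\ref{alg:1} is Algorithm~1 of \citet{tang}, written with rescaled potentials. Their joint maximization over the constraint multipliers and the total mass produces $P_z$ whenever the maximum is attained. For uniform marginals, starting from $R$ is the same as starting from zero dual variables. We call one pass of the loop a \emph{sweep}.

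\begin{algorithm}[ht]
\caption{Sinkhorn-type algorithm \citep{tang}}\label{alg:1}
\begin{algorithmic}[1]
\State $P_0\gets R$, \ $z_0\gets0$
\For{$k=0,1,2,\dots$}
\State $\xi\gets\log(dr/dr_{P_k})$, \ $P'\gets e^{\xi}P_k$ \Comment{row step}
\State $\zeta\gets\log(dc/dc_{P'})$ \Comment{column step}
\State $z_{k+1}\gets z_k+(\xi,\zeta)$, \ $P_{k+1}\gets P_{z_{k+1}}$ \Comment{constraint step}
\EndFor
\end{algorithmic}
\end{algorithm}

As long as the potentials are bounded, \eqref{eq:gain} gives, for $k\ge1$,
\begin{equation}\label{eq:sweep}
g(z_{k+1})-g(z_k)\ge\KL{r}{r_{P_k}}+\KL{c}{c_{P'}} .
\end{equation}

The ratchet relies on a row step that multiplies a row by a huge factor. Algorithm~\ref{alg:2} forbids this. It keeps the constraint step and uses simultaneous scaling steps of bounded size.

\begin{algorithm}[ht]
\caption{Clipped Sinkhorn-type algorithm}\label{alg:2}
\begin{algorithmic}[1]
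\State $z_0\gets0$
\For{$k=0,1,2,\dots$}
\State $P_k\gets P_{z_k}$ \Comment{constraint step}
\State $\xi\gets1-\min(dr_{P_k}/dr,\,3)$, \ $\zeta\gets1-\min(dc_{P_k}/dc,\,3)$
\State $z_{k+1}\gets z_k+\frac1{12}(\xi,\zeta)$ \Comment{clipped scaling step}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

We begin with the main result. The instance is described in Section~\ref{sec:examples}, and the proof is in Appendix~\ref{app:wrong}.

\begin{theorem}\label{thm:wrong}
Let $r$ and $c$ be Lebesgue measure on $[0,1]$, and let $\eta=2$. There are a measurable cost $C:[0,1]^2\to\{0,1\}$ and bounded measurable functions $D_1,D_2,\dots$ such that the following holds for $\cS=\{P:D_m\cdot P=0\text{ for all }m\}$.
\begin{enumerate}
\item[(i)] The optimum $P^\star$ has density $\exp(-\eta C+x\oplus y+a_1D_1+a_2D_2)$, with bounded $x,y$ and real $a_1,a_2$.
\item[(ii)] Every step of Algorithm~\ref{alg:1} multiplies the current measure by a function that is bounded above and bounded away from zero. The column steps change nothing. The other steps are the alternating information projections of $R$ onto $\{P:r_P=r\}$ and $\cS$.
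\item[(iii)] The iterates $P_k$ converge setwise to a plan $\bar P\in\Pi(r,c)\cap\cS$ with
\[
C\cdot\bar P\ \ge\ 1.3\;C\cdot P^\star>0 .
\]
They do not converge in total variation.
\end{enumerate}
\end{theorem}

A single ratchet gives a lower bound for finite problems (proof in Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
Let $0<\rho\le10^{-3}$. There is a $3\times2$ finite problem with smallest marginal entry $\rho$, one equality constraint and a strictly positive feasible plan, with the following property. For every $\eta>0$, no iterate $P_k$ of Algorithm~\ref{alg:1} with $1\le k\le1/(5000\rho)$ is a $10^{-3}$-solution. If $n\ge1000$ is divisible by $4$, the same holds for an $n\times n$ problem with uniform marginals and $\rho=1/n$.
\end{theorem}

The dependence on $\rho$ is the right one (proof in Appendix~\ref{app:upper}).

\begin{theorem}\label{thm:upper}
For every finite problem and every $\eta>0$, Algorithm~\ref{alg:1} satisfies $\KL{P^\star}{P_k}\to0$. Moreover, there is an absolute constant $\beta$ with the following property. If $0<\epsilon\le1/2$ and $\eta=2(\log n+K)/\epsilon$, then $P_k$ is an $\epsilon$-solution for some
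\[
1\le k\le\epsilon^{-\beta}\,\frac{\log n+K}{\rho}.
\]
\end{theorem}

The first assertion answers the convergence question of \citet{tang}. For equality constraints it already follows from \citet{csiszar}, so the new content is the bound. An $\epsilon$-solution can be identified by taking the cheapest of these iterates among those with $\err(P_k)\le\epsilon$.

Clipping removes both the wrong limit and the factor $1/\rho$ (proof in Appendix~\ref{app:clip}).

\begin{theorem}\label{thm:clip}
Let $X,Y$ be arbitrary measurable spaces, let $\Phi$ be as in \eqref{eq:F}, and assume $F^\star<\infty$. Then Algorithm~\ref{alg:2} satisfies $\KL{P^\star}{P_k}\to0$. For every $T\ge1$, the average $\hat P_T=\frac1T\sum_{k<T}P_k$ satisfies
\[
F(\hat P_T)\le F^\star,\qquad \err(\hat P_T)\le14\sqrt{F^\star/T}.
\]
For a finite problem with $0<\epsilon\le1$ and $\eta=(\log n+K)/\epsilon$, the average $\hat P_T$ is an $\epsilon$-solution whenever $T\ge392(\log n+K)/\epsilon^3$.
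\end{theorem}

\section{The hard instances}\label{sec:examples}

\paragraph{One ratchet}
For Theorem~\ref{thm:lower}, index the rows by $0,1,2$ and the columns by $1,2$. With $\kappa=1/250$, take the constraint $D\cdot P=0$ and
\begin{equation}\label{eq:finite}
r=\begin{pmatrix}\rho\\ \frac14-\rho\\ \frac34\end{pmatrix},\quad
c=\begin{pmatrix}\frac14\\[2pt] \frac34\end{pmatrix},\quad
C=\begin{pmatrix}0&0\\0&0\\0&1\end{pmatrix},\quad
D=\begin{pmatrix}-\kappa&-\kappa\\-\rho&-\rho\\-\rho&\rho\end{pmatrix}.
\end{equation}
Row $0$ is the ratchet.

\paragraph{Infinitely many ratchets}
For Theorem~\ref{thm:wrong}, the constraints are grouped into stages $i=1,2,\dots$. Put
\[
h_i=2^{-i-9},\qquad q_i=h_i^2/30,\qquad \ell_i=\log(1+1/q_i).
\]
Stage $i$ consists of the indices $\alpha=(i,t)$ with $t\in\{h_i^2,2h_i^2,\dots,1-h_i\}$. It has fewer than $h_i^{-2}$ members. Order all indices lexicographically, and let $\alpha'$ be the predecessor of $\alpha$.

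Each index gets two positive integers $u_\alpha$ and $d_\alpha$, which limit how fast its multiplier can move up and down. Write $B_\alpha=u_\alpha/h_i^2$, with $B_{\alpha'}=0$ for the first index. Write $T_0=0$ and $T_i=T_{i-1}+B_{(i,1-h_i)}+1$. Choose all the $u_\alpha$ in order, and afterwards all the $d_\alpha$, so that
\begin{equation}\label{eq:param}
\frac{\ell_i}{u_\alpha}\le\frac{h_i^6}{1+T_{i-1}+B_{\alpha'}},\qquad
\frac{\ell_i}{d_\alpha}\le\frac{h_i^6}{T_{i+1}} .
\end{equation}

Let $I$ consist of a main label $*$ and two auxiliary labels $\alpha^+,\alpha^-$ for each $\alpha$. Define a probability measure $\pi$ on $I$ by $\pi(\alpha^+)=q_i/u_\alpha$ and $\pi(\alpha^-)=q_i/d_\alpha$. By \eqref{eq:param}, the remaining mass $\pi_*=\pi(*)$ is at least $1/2$.

Let $\Gamma=\{\pm1\}^{\{0,1,2,\dots\}}$, with coordinatewise multiplication and uniform measure $\nu$. Take
\[
X=I\times\Gamma,\quad r=\pi\otimes\nu,\qquad Y=\Gamma,\quad c=\nu .
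\]
Both are atomless standard probability spaces, so they are isomorphic to $[0,1]$ up to null sets. To a point $((\iota,\gamma),\gamma')\in X\times Y$ we attach $\sigma=\gamma\gamma'\in\Gamma$. Let $A=\{\iota=*,\ \sigma_0=1\}$. The cost and the constraints are
\begin{equation}\label{eq:instance}
C=\mathbf 1_A\mathbf 1_{\{\sigma_1=-1\}},\qquad
D_\alpha=\mathbf 1_A\big(t\sigma_i-(1-t)\sigma_{i+1}\big)-u_\alpha\mathbf 1_{\{\iota=\alpha^+\}}+d_\alpha\mathbf 1_{\{\iota=\alpha^-\}} .
\end{equation}

For a plan with row marginal $r$, the two auxiliary terms in $D_\alpha\cdot P$ cancel. The constraints then say that every $\sigma_i$ with $i\ge1$ has mean zero on $A$. Under $R$ the sign $\sigma_1$ is biased on $A$, and the optimum removes this bias. The algorithm instead passes it on, from $\sigma_i$ to $\sigma_{i+1}$ during stage $i$, with a loss of only $O(h_i)$.

\section{Conclusion}

Side constraints change the convergence theory of the Sinkhorn algorithm. On finite problems the worst-case number of sweeps grows like the inverse of the smallest marginal mass. On a continuous space with countably many constraints, the limit can be wrong. Bounded scaling steps remove both defects.

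Our negative results concern the algorithm as published, run on the constraints as given and at a fixed $\eta$. In both instances the ratchets are terms that depend only on the row, and one could subtract them beforehand. We do not know whether some preprocessing makes Algorithm~\ref{alg:1} safe in general, or whether finitely many bounded constraints can produce a wrong limit. We make no optimality claim for the powers of $\epsilon$ in Theorems~\ref{thm:upper} and~\ref{thm:clip}.

\begin{thebibliography}{99}
\bibitem[Altschuler et~al.(2017)]{altschuler} J.~Altschuler, J.~Weed and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem[Benamou et~al.(2015)]{benamou} J.-D. Benamou, G.~Carlier, M.~Cuturi, L.~Nenna and G.~Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.} 37, 2015.
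\bibitem[Boyle and Dykstra(1986)]{boyle} J.~P. Boyle and R.~L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In \emph{Advances in Order Restricted Statistical Inference}, Springer, 1986.
\bibitem[Csisz\'ar(1975)]{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 1975.
\bibitem[Dvurechensky et~al.(2018)]{dvurechensky} P.~Dvurechensky, A.~Gasnikov and A.~Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}, 2018.
\bibitem[Dykstra(1985)]{dykstra} R.~L. Dykstra. An iterative procedure for obtaining $I$-projections onto the intersection of convex sets. \emph{Ann. Probab.} 13, 1985.
\bibitem[Halperin(1962)]{halperin} I.~Halperin. The product of projection operators. \emph{Acta Sci. Math. (Szeged)} 23, 1962.
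\bibitem[He(2026)]{he} K.~He. Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787.
\bibitem[Hou et~al.(2026)]{hou} D.~Hou, T.~Tang and K.-C. Toh. A Bregman proximal point method with bound identification for linearly constrained optimal transport. arXiv:2612.15463.
\bibitem[Hundal(2004)]{hundal} H.~S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.} 57, 2004.
\bibitem[Kopeck\'a and Paszkiewicz(2017)]{kopecka} E.~Kopeck\'a and A.~Paszkiewicz. Strange products of projections. \emph{Israel J. Math.} 219, 2017.
\bibitem[Langbridge et~al.(2026)]{langbridge} A.~Langbridge, M.~Corless and R.~Shorten. Sinkhorn--Knopp balancing with generalised martingale-type constraints. arXiv:2606.26739.
\bibitem[Nedi\'c and Ozdaglar(2009)]{nedic} A.~Nedi\'c and A.~Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. \emph{SIAM J. Optim.} 19, 2009.
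\bibitem[Peyr\'e(2026)]{peyre} G.~Peyr\'e. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372.
\bibitem[R\"uschendorf(1995)]{ruschendorf} L.~R\"uschendorf. Convergence of the iterative proportional fitting procedure. \emph{Ann. Statist.} 23, 1995.
\bibitem[Tang et~al.(2024)]{tang} X.~Tang, H.~Rahmanian, M.~Shavlovsky, K.~K. Thekumparampil, T.~Xiao and L.~Ying. A Sinkhorn-type algorithm for constrained optimal transport. arXiv:2403.05054.
\bibitem[Wang(2026)]{wang} G.~Wang. Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case. arXiv:2604.26265.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:wrong}}\label{app:wrong}

We use the instance \eqref{eq:instance}. All densities are taken with respect to $r\otimes c$, under which $(\iota,\sigma)$ has law $\pi\otimes\nu$. Suppose the density of $P$ depends only on $(\iota,\sigma)$. Then $c_P=c$ by the invariance of $\nu$, and the row step only restores the mass $\pi(\iota)$ of each label.

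For a summable sequence $\theta=(\theta_1,\theta_2,\dots)$ and an index $\alpha=(i,t)$, define
\[
\Lambda(\theta)=\sum_{j\ge1}\log\cosh\theta_j,\qquad m_j=\tanh\theta_j,\qquad
f_\alpha=te_i-(1-t)e_{i+1},
\]
\[
v_\alpha(\theta)=\langle f_\alpha,\nabla\Lambda(\theta)\rangle=tm_i-(1-t)m_{i+1}\in[-1,1].
\]
Let $Q_\theta$ be the probability measure whose density is $1$ on the auxiliary labels, and is
\[
\frac{2}{1+e^{\Lambda(\theta)-1}}\times
\begin{cases}\exp\big(\sum_{j\ge1}\theta_j\sigma_j-1\big)&\text{on }A,\\ 1&\text{on }\{\iota=*\}\setminus A.\end{cases}
\]
Then $Q_\theta\in\Pi(r,c)$. On $A$ we have $e^{-2C}=e^{\sigma_1-1}$. So the first row step turns $R$ into $Q_{\theta^0}$, where $\theta^0=(1,0,0,\dots)$. Note that $0.43<\Lambda(\theta^0)<0.44$.

\paragraph{Step 1: the optimum.}
The plan $Q_0$, given by $\theta=0$, is feasible. The function $\log(dQ_0/dR)$ equals $-\mathbf 1_A\sigma_1$ plus a bounded function of the row. Also, $\mathbf 1_A\sigma_1$ is a linear combination of the first two constraint functions plus a bounded function of the row. Hence $\log(dQ_0/dR)$ has the same integral under every feasible plan $P$, and $\KL{P}{R}=\KL{P}{Q_0}+\KL{Q_0}{R}$. So $P^\star=Q_0$, which proves (i), and
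\begin{equation}\label{eq:optcost}
C\cdot P^\star=\frac{\pi_*}{2(1+e)} .
\end{equation}

\paragraph{Step 2: a recursion for $\theta$.}
Suppose $\Lambda(\theta)\le\Lambda(\theta^0)$. Consider sequences $\Delta=(\Delta_\alpha)$ in the box
\begin{equation}\label{eq:box}
-\ell_i/d_\alpha\le\Delta_\alpha\le\ell_i/u_\alpha ,
\end{equation}
and put $\theta'=\theta-\sum_\alpha\Delta_\alpha f_\alpha$. By \eqref{eq:param}, $\sum_\alpha|\Delta_\alpha|\le\sum_ih_i^4<1/2$, so $\Lambda(\theta')\le1$. The total mass of $\exp(-\sum_\alpha\Delta_\alpha D_\alpha)\,Q_\theta$ is
\[
Z(\Delta)=\pi_*\frac{1+e^{\Lambda(\theta')-1}}{1+e^{\Lambda(\theta)-1}}
+\sum_\alpha q_i\Big(\frac{e^{u_\alpha\Delta_\alpha}}{u_\alpha}+\frac{e^{-d_\alpha\Delta_\alpha}}{d_\alpha}\Big).
\]
The series for $\theta'$ and $Z$ converge uniformly on the box. So $Z$ is continuous in the product topology and attains its minimum there. Its partial derivatives are
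\[
\partial_\alpha Z=q_i\big(e^{u_\alpha\Delta_\alpha}-e^{-d_\alpha\Delta_\alpha}\big)-w\,v_\alpha(\theta'),
\qquad w=\frac{\pi_*e^{\Lambda(\theta')-1}}{1+e^{\Lambda(\theta)-1}}\in\Big[\frac1{11},1\Big].
\]
Since $q_i(e^{\ell_i}-1)=1$, this derivative is positive at the upper end of \eqref{eq:box} and negative at the lower end. A minimizer therefore satisfies
\begin{equation}\label{eq:stat}
q_i\big(e^{u_\alpha\Delta_\alpha}-e^{-d_\alpha\Delta_\alpha}\big)=w\,v_\alpha(\theta')\qquad\text{for all }\alpha .
\end{equation}
These equations say exactly that the tilted measure satisfies all the side constraints. They also show that $\Delta_\alpha$ and $v_\alpha(\theta')$ have the same sign. By convexity of $\Lambda$,
\begin{equation}\label{eq:descent}
\Lambda(\theta)-\Lambda(\theta')\ge\sum_\alpha\Delta_\alpha v_\alpha(\theta')\ge0,
\end{equation}
and every term of the sum is nonnegative.

We may thus repeat the construction from $\theta^0$. Sweep $k\ge1$ produces increments $\Delta^k$ and a new vector $\theta^k$. Since $\Lambda(\theta^k)\le\log\cosh1$, all coordinates of $\theta^k$ lie in $[-1,1]$. From \eqref{eq:param} and \eqref{eq:box} we obtain three bounds on the increments of stage $i$.
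\begin{itemize}
\item[(a)] In any one sweep, their absolute values sum to at most $h_i^4$.
\item[(b)] Over the sweeps $k\le T_{i-1}$, their absolute values sum to at most $h_i^4$.
\item[(c)] Over the sweeps $k\le T_{i+1}$, their negative parts sum to at most $h_i^4$.
\end{itemize}
Only the stages $i-1$, $i$, $i+1$ affect $\theta_i$ and $\theta_{i+1}$, and
\begin{equation}\label{eq:small}
h_{i-1}^4+h_i^4+h_{i+1}^4\le18h_i^4\le q_i/2 .
\end{equation}

\paragraph{Step 3: the recursion is Algorithm \ref{alg:1}.}
Fix $k$, and let $i\ge3$ satisfy $T_{i-2}\ge k$. By (b) and \eqref{eq:small}, $|v_\alpha(\theta^k)|\le q_i/2$ for all $\alpha$ in stage $i$. The two exponentials in \eqref{eq:stat} then differ by at most $1/2$, and $1$ lies between them. So both lie in $[1/2,3/2]$.

This covers all but finitely many $\alpha$. Hence the series $\psi_k=\sum_\alpha\Delta^k_\alpha D_\alpha$ has uniformly bounded partial sums. It follows that $\psi_k$ is bounded and that $\psi_k\cdot P=0$ for every $P\in\cS$.

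Put $\tilde P_k=e^{-\psi_k}Q_{\theta^{k-1}}/Z(\Delta^k)$, which belongs to $\cS$. For every $P\in\cS$,
\[
\KL{P}{Q_{\theta^{k-1}}}=\KL{P}{\tilde P_k}-\log Z(\Delta^k).
\]
So $\tilde P_k$ is the information projection of $Q_{\theta^{k-1}}$ onto $\cS$. The row step turns $\tilde P_k$ into $Q_{\theta^k}$ by a factor with bounded logarithm, and the column step is trivial.

By induction, $\log(d\tilde P_k/dR)$ equals $x_k\oplus y_k-\psi_1-\dots-\psi_k$ up to a constant, where $z_k=(x_k,y_k)$. So on $\cS$, the objective defining $g(z_k)$ equals $\KL{P}{\tilde P_k}$ up to a constant. Hence $\tilde P_k=P_{z_k}=P_k$. This proves (ii).

\paragraph{Step 4: each constraint is rarely violated from above.}
Suppose $k\ge1$ and $v_\alpha(\theta^k)>h_i^2$. Then \eqref{eq:stat} gives $e^{u_\alpha\Delta^k_\alpha}\ge30/11>e$, so $\Delta_\alpha^k\ge1/u_\alpha$. By \eqref{eq:descent}, $\Lambda$ falls by at least $1/B_\alpha$ in this sweep. Since $0\le\Lambda<1$,
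\begin{equation}\label{eq:count}
\#\{k\ge1:\ v_\alpha(\theta^k)>h_i^2\}\le B_\alpha .
\end{equation}

\paragraph{Step 5: a stage loses little.}
Fix $i$ and write $h=h_i$. The function $\lambda(s)=\log\cosh(s^+)$ is convex, with $0\le\lambda'\le1$. Define
\[
W(\theta)=\lambda(\theta_i)+\lambda(\theta_{i+1}).
\]
We claim that
\begin{equation}\label{eq:W}
W(\theta^{k''})\ge W(\theta^{k'})-9h\qquad\text{whenever }0\le k'\le k''\le T_i .
\end{equation}

We consider only sweeps $k\le T_i$. Call an increment \emph{minor} if it belongs to stage $i+1$, or if it is negative and belongs to stage $i-1$ or $i$. By (b), (c) and \eqref{eq:small}, the minor increments have total absolute value at most $18h^4\le h^2$.

The coordinate $\theta_{i+1}$ starts at $0$ and never exceeds $1$. Apart from minor increments, it is changed only by positive increments of stage $i$. Each of these raises it by $(1-t)\Delta_\alpha^k\ge h\Delta^k_\alpha$. Consequently
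\begin{equation}\label{eq:total}
\theta^k_{i+1}\ge-h^2\quad(k\le T_i),\qquad
\sum_{k\le T_i}\ \sum_{\alpha\text{ in stage }i}(\Delta_\alpha^k)^+\le\frac2h .
\end{equation}

By convexity,
\[
W(\theta^{k-1})-W(\theta^k)\le\sum_\alpha\Delta^k_\alpha\,\langle f_\alpha,\nabla W(\theta^{k-1})\rangle .
\]
We sum this over $k'<k\le k''$ and bound the right side. Minor increments contribute at most $18h^4$. Positive increments of stage $i-1$ raise $\theta_i$, so their contribution is at most $0$. For $\alpha=(i,t)$,
\[
\langle f_\alpha,\nabla W\rangle=tm_i^+-(1-t)m_{i+1}^+\le v_\alpha^+ .
\]
It remains to bound the sum of $(\Delta_\alpha^k)^+\,v_\alpha(\theta^{k-1})^+$ over stage $i$. Extend the notation by $v_{(i,0)}=-m_{i+1}$, and split the pairs $(\alpha,k)$ into two kinds.

\emph{First kind: $v_{(i,t-h^2)}(\theta^k)\le h^2$.} Since $v_{(i,t)}-v_{(i,t-h^2)}=h^2(m_i+m_{i+1})$, we get $v_\alpha(\theta^k)\le3h^2$. By (a) and \eqref{eq:small}, $v_\alpha(\theta^{k-1})\le4h^2$. By \eqref{eq:total}, these pairs contribute at most $8h$.

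\emph{Second kind: $v_{(i,t-h^2)}(\theta^k)>h^2$.} By \eqref{eq:total}, this is impossible for $t=h^2$. For larger $t$ it happens for at most $B_{\alpha'}$ values of $k$, by \eqref{eq:count}. By \eqref{eq:box} and \eqref{eq:param}, these pairs contribute at most $\sum_\alpha B_{\alpha'}\ell_i/u_\alpha\le h^4$, the sum being over stage $i$.

The total is at most $8h+19h^4\le9h$, which proves \eqref{eq:W}.

\paragraph{Step 6: the bias survives all stages.}
Let $k_0=0$, and let $k_i$ be the first $k>k_{i-1}$ with $v_{(i,1-h_i)}(\theta^k)\le h_i^2$. By \eqref{eq:count} and induction, $k_i\le T_i$. At time $k_i$ we have $(1-h_i)m_i\le h_i+h_i^2$, so $m_i\le2h_i$. Hence $\lambda(\theta_i)\le\theta_i^+m_i^+\le2h_i$ at that time. With \eqref{eq:W}, this gives
\[
\lambda(\theta_{i+1}^{k_i})\ge W(\theta^{k_{i-1}})-11h_i\ge\lambda(\theta_i^{k_{i-1}})-11h_i .
\]
Since $\sum_ih_i=2^{-9}$, we conclude that
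\begin{equation}\label{eq:survive}
\lambda(\theta^{k_i}_{i+1})\ge0.43-\frac{11}{512}>0.4\qquad\text{for all }i .
\end{equation}
The nonincreasing sequence $\Lambda(\theta^k)$ therefore has a limit $\Lambda_\infty\ge0.4$.

\paragraph{Step 7: the limit.}
Fix $\alpha$ and $\delta>0$. By \eqref{eq:stat}, $|v_\alpha(\theta^k)|\ge\delta$ forces $|\Delta_\alpha^k|$ to exceed a positive constant depending only on $\alpha$ and $\delta$. By \eqref{eq:descent}, this happens finitely often. So $v_\alpha(\theta^k)\to0$. Using two indices of stage $i$, we get $m_i^k:=\tanh\theta_i^k\to0$ for every $i$.

On $A$, the density of $Q_{\theta^k}$ is
\[
\frac{2}{1+e^{1-\Lambda(\theta^k)}}\prod_{j\ge1}(1+m_j^k\sigma_j).
\]
The product has squared $L^2(\nu)$ norm $\prod_j(1+(m_j^k)^2)\le e^{2\Lambda(\theta^k)}\le e$. Each of its nonconstant Walsh coefficients tends to $0$. So it tends to $1$ weakly in $L^2(\nu)$.

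Hence $Q_{\theta^k}$ converges setwise to a plan $\bar P\in\Pi(r,c)$ whose density is constant on $A$, with $\bar P(A)=\pi_*/(1+e^{1-\Lambda_\infty})$. This plan lies in $\cS$. By \eqref{eq:optcost},
\[
\frac{C\cdot\bar P}{C\cdot P^\star}=\frac{1+e}{1+e^{1-\Lambda_\infty}}\ge\frac{1+e}{1+e^{0.6}}>1.3 .
\]
By \eqref{eq:sweep}, the bound $g\le F^\star$ and Pinsker's inequality, $\|P_k-Q_{\theta^k}\|_1=\|r_{P_k}-r\|_1\to0$. So $P_k\to\bar P$ setwise.

Finally, the function $\mathbf 1_A\sigma_{i+1}$ has integral $0$ under $\bar P$. By \eqref{eq:survive}, its integral under $Q_{\theta^{k_i}}$ is bounded below by a positive constant independent of $i$. So $P_k$ does not converge in total variation. This proves (iii). \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the instance \eqref{eq:finite}. For $P=(p_{ij})\in\Pi(r,c)$, the constraint reads $p_{22}=(1+\kappa-\rho)/2$. This value lies in $(0.5,0.502]$. So a strictly positive feasible plan exists, and $\OPT\le0.502$.

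We track the cross ratio $\chi=p_{11}p_{22}/(p_{12}p_{21})$. Row and column steps preserve it. Since $D$ has entries of both signs, a constraint step multiplies the current positive matrix entrywise by $e^{aD}$ for some real $a$ and normalizes. This multiplies $\chi$ by $e^{2\rho a}$.

\emph{The first sweep makes $\chi$ large.} After the first row step, $p_{11}=(\frac14-\rho)/4$ and $p_{21}\le\frac34$. So $p_{11}/p_{21}\ge1/13$. The column step and the constraint step preserve this ratio. After the constraint step, $D\cdot P=0$ implies $p_{22}\ge p_{12}$. Hence $\chi(P_1)\ge1/13$.

\emph{Later sweeps lower $\chi$ slowly.} A column step multiplies each column by at least $1/4$. So row $0$ has mass at least $\rho/4$ before each constraint step. If $a<0$, the equation $D\cdot P=0$ for the tilted matrix gives
\[
\kappa\,\frac\rho4\,e^{\kappa|a|}\le\rho\,p_{22}\,e^{\rho a}\le\rho .
\]
Thus $|a|\le250\log1000<1727$, and $\log\chi$ falls by less than $3454\rho$ per sweep. Since $3454/5000<\log2$, we have $\chi(P_k)\ge1/26$ for $1\le k\le1/(5000\rho)$.

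\emph{A $10^{-3}$-solution has small $\chi$.} Such a matrix has $p_{22}\le0.503$. Its marginals then give $p_{21}\ge0.246$, $p_{12}\ge0.245$ and $p_{11}\le0.004$. So $\chi<0.034<1/26$.

For the uniform version, take $\rho=1/n$. Split the rows into $1$, $n/4-1$ and $3n/4$ identical rows, and the columns into $n/4$ and $3n/4$ identical columns. The iterates are constant on the resulting blocks, and the block masses evolve as above. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We write $\lesssim$ for inequalities up to absolute constants. Put $g_k=g(z_k)$, $\delta_k=g_{k+1}-g_k$ and $M=3\eta+\log n+K$.

Both potentials in $z_1$ have oscillation at most $\eta$. Adding constants to the potentials changes neither $P_z$ nor $g$, so we may assume $\|z_1\|\le2\eta$. We also have $g_1\ge-2\eta$. By \eqref{eq:convert} and \eqref{eq:gap}, $\sum_{k\ge1}\delta_k\le M$.

\paragraph{Size of a step.}
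We have $\KL{r}{r_{P_k}}=\sum_ir_i(\xi_i-1+e^{-\xi_i})$, and $s-1+e^{-s}\ge\frac13\min(s^2,|s|)$ for all real $s$. By \eqref{eq:sweep}, the part of $\xi$ with $|\xi_i|\le1$ has $L^2(r)$ norm at most $\sqrt{3\delta_k}$. The rest has $L^1(r)$ norm at most $3\delta_k$, and hence $L^2(r)$ norm at most $3\delta_k/\sqrt\rho$. The same holds for $\zeta$. Therefore
\begin{equation}\label{eq:stepsize}
\|z_{k+1}-z_k\|\lesssim\sqrt{\delta_k}+\delta_k/\sqrt\rho .
\end{equation}

\paragraph{Size of the residual.}
Let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Recall that $H^2\le\mathrm{KL}$, that $\|p-p'\|_1\le2H$, and that $H$ does not increase when passing to marginals. By \eqref{eq:sweep}, $H(P_k,P')=H(r_{P_k},r)\le\sqrt{\delta_k}$. The triangle inequality then gives $H(c_{P_k},c)\le2\sqrt{\delta_k}$. So $\err(P_k)\le6\sqrt{\delta_k}$.

Suppose $\delta_k\le\rho$. Then $\sqrt{c_{P_k}}\le3\sqrt c$ entrywise, so $|c_{P_k}-c|/\sqrt c\le4|\sqrt{c_{P_k}}-\sqrt c|$. The same holds for the rows. By Cauchy--Schwarz,
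\begin{equation}\label{eq:resid}
F(P_k)-g_k=\int x_k\,d(r_{P_k}-r)+\int y_k\,d(c_{P_k}-c)\lesssim\sqrt{\delta_k}\,\|z_k\| .
\end{equation}

\paragraph{Dyadic blocks.}
Let $N_0=\lceil M\max(1/\rho,36/\epsilon^2)\rceil$ and $N_j=2^jN_0$. For the first assertion, take $\epsilon=1/2$ here. Put $E_{-1}=M$, and $E_j=g_{N_{j+1}}-g_{N_j}$ for $j\ge0$. Choose $k_j\in[N_j,N_{j+1})$ with $\delta_{k_j}\le E_j/N_j$. Then $\delta_{k_j}\le\rho$ and $\err(P_{k_j})\le2^{-j/2}\epsilon$.

By \eqref{eq:stepsize} and Cauchy--Schwarz on each block,
\[
\|z_{k_j}\|\lesssim\sqrt{N_0M}+\sum_{i=0}^j\sqrt{N_iE_i}.
\]
Insert this in \eqref{eq:resid} and use $2\sqrt{E_iE_j}\le E_i+E_j$. For an absolute constant $b\ge2$, we obtain
\begin{equation}\label{eq:dyadic}
F(P_{k_j})-g_{k_j}\le b\sum_{i=-1}^j2^{-(j-i)/2}E_i .
\end{equation}
The right side tends to $0$. So the last assertion of Proposition~\ref{prop:basic} gives $g_k\to F^\star$, and \eqref{eq:gap} gives $\KL{P^\star}{P_k}\to0$.

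\paragraph{The bound.}
We have $F^\star-g_{k_j}\ge\sum_{i>j}E_i$. Let $\tau=1+1/(5b)\le1.1$, so that $\sum_{l\ge0}(\tau/\sqrt2)^l\le5$. By \eqref{eq:dyadic}, for every $J$,
\[
\sum_{j=0}^J\tau^j\big(F(P_{k_j})-F^\star\big)
\le5b\sum_{i=-1}^J\tau^iE_i-\sum_{i=0}^J\frac{\tau^i-1}{\tau-1}E_i\le10bM .
\]
Hence some $j\le J$ satisfies $F(P_{k_j})-F^\star\le10bM\tau^{-J}$.

Now let $\eta=2(\log n+K)/\epsilon$, so that $M\le4\eta$. Take the least $J$ with $\tau^J\ge80b/\epsilon$. Then $F(P_{k_j})-F^\star\le\epsilon\eta/2$, and $P_{k_j}$ is an $\epsilon$-solution by \eqref{eq:convert}. Finally, $k_j\le2^{J+1}N_0\le\epsilon^{-\beta}(\log n+K)/\rho$ for an absolute constant $\beta$. \qed

\section{Proof of Theorem \ref{thm:clip}}\label{app:clip}

Let $\gamma=1/12$, $g_k=g(z_k)$ and $\delta_k=g_{k+1}-g_k$. In sweep $k$, write $\phi=dr_{P_k}/dr$ and $\phi'=dc_{P_k}/dc$, and put
\[
w_k=\int\xi(1-\phi)\,dr+\int\zeta(1-\phi')\,dc .
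\]
Checking the cases $\phi\le3$ and $\phi>3$ gives
\begin{equation}\label{eq:pointwise}
\xi^2\le\xi(1-\phi),\qquad \xi^2\phi\le3\xi(1-\phi),\qquad (\phi-3)^+\le\tfrac12\xi(1-\phi).
\end{equation}
The same inequalities hold for $\zeta$ and $\phi'$.

\paragraph{Ascent.}
By Cauchy--Schwarz and the bound $e^s\le1+s+s^2$ for $s\le1$,
\[
\log\int e^{\gamma\xi\oplus\gamma\zeta}dP_k\le\int(\gamma\xi+2\gamma^2\xi^2)\phi\,dr+\int(\gamma\zeta+2\gamma^2\zeta^2)\phi'\,dc .
\]
With \eqref{eq:gain} and \eqref{eq:pointwise}, this yields $\delta_k\ge(\gamma-6\gamma^2)w_k=\gamma w_k/2$. Also, $\|r_{P_k}-r\|_1=2\int\xi^+dr$, and likewise for the columns. Hence
\[
\err(P_k)\le2\sqrt{2w_k}\le14\sqrt{\delta_k}.
\]
Since $g_0\ge0$, we have $\sum_k\delta_k\le F^\star$. The bound on $\err(\hat P_T)$ follows from convexity and Cauchy--Schwarz.

\paragraph{Objective value.}
We have $\phi-1=-\xi+(\phi-3)^+$, and $x_k\le\gamma k$ because $\xi\le1$ in every sweep. With norms in $L^2(r)$,
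\[
\int x_k(\phi-1)\,dr\le\frac{\|x_k\|^2-\|x_{k+1}\|^2}{2\gamma}+\frac\gamma2\|\xi\|^2+\gamma k\int(\phi-3)^+dr .
\]
Add the corresponding inequality for the columns, and use \eqref{eq:pointwise} and $\gamma w_k/2\le\delta_k$. This gives
\[
F(P_k)\le g_k+(k+1)\delta_k+\frac{\|z_k\|^2-\|z_{k+1}\|^2}{2\gamma}.
\]
Since $g_k+(k+1)\delta_k=(k+1)g_{k+1}-kg_k$, the right side telescopes. By convexity of $F$,
\[
F(\hat P_T)\le g_T\le F^\star .
\]

\paragraph{Convergence.}
Since $\err(\hat P_T)\to0$, Proposition~\ref{prop:basic} gives $\liminf_TF(\hat P_T)\ge F^\star$. So $g_T\to F^\star$, and $\KL{P^\star}{P_T}\to0$ by \eqref{eq:gap}. For a finite problem with $\eta=(\log n+K)/\epsilon$, \eqref{eq:convert} gives $F^\star\le2\eta$ and $C\cdot\hat P_T\le\OPT+\epsilon$. The last assertion follows. \qed

\section{Proof of Proposition \ref{prop:basic}}\label{app:prop}

The argument is that of \citet{csiszar}. Let $G$ be the objective defining $g(z)$. It is bounded below and lower semicontinuous in total variation. Suppose $G(P)$ and $G(Q)$ are finite, and put $Q_t=(1-t)P+tQ$ for $0<t<1$. The mixture identity for relative entropy and the convexity of $\Phi$ give
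\[
(1-t)G(P)+tG(Q)\ge G(Q_t)+(1-t)\KL{P}{Q_t}+t\,\KL{Q}{Q_t}.
\]
With $t=1/2$ and Pinsker's inequality, this shows that minimizing sequences are Cauchy. So there is a unique minimizer $P_z$. Adding the indicator of $\Pi(r,c)$ to $\Phi$ gives $P^\star$ in the same way.

Taking $P=P_z$ gives $G(Q)\ge g(z)+\KL{Q}{Q_t}$. Letting $t\to0$ and using lower semicontinuity, we get
\[
G(Q)\ge g(z)+\KL{Q}{P_z}\qquad\text{for all }Q .
\]
The choice $Q=P^\star$ gives \eqref{eq:gap}. Combining the same inequality with $\KL{Q}{P_z}\ge f\cdot Q-\log\int e^fdP_z$, for $f=x'\oplus y'$, gives \eqref{eq:gain}.

For the last assertion, pass to a subsequence along which $F(Q_k)$ converges to its lower limit, which we may assume finite. The densities $dQ_k/dR$ are then uniformly integrable. By the Dunford--Pettis theorem, a further subsequence converges weakly in $L^1(R)$. The limit lies in $\Pi(r,c)$, since $\err(Q_k)\to0$. The functional $F$ is convex and norm lower semicontinuous, hence weakly lower semicontinuous. So $\liminf_kF(Q_k)\ge F^\star$. \qed

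\end{document}
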